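# A short proof of stability for the extended Hebbian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear neuron trained by Oja's rule learns the principal component of its input correlation matrix $C$. When updates leak between synapses according to an error matrix $T$, the relevant matrix becomes $TC$. Suppose $TC$ has a simple eigenvalue $\mu>0$ of maximal modulus, and the learning rate satisfies $0<\gamma<1/\mu$. Then the averaged rule has exactly two hyperbolic attracting fixed points, which are opposite eigenvectors for $\mu$.

In this paper we derive this known result from the product rule and one block triangular matrix. The proof uses no orthogonality, no basis of eigenvectors and no symmetry of $T$. It also gives the exact condition on $\gamma$ when the simple eigenvalue $\mu>0$ is only the largest real eigenvalue. In that case $\gamma<1/\mu$ can be insufficient.

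## 1 Introduction to the model and earlier proofs

A neuron with synaptic weights $w\in\mathbb R^n$ responds to a random input $x\in\mathbb R^n$ with the output $\eta=w^tx$. Oja's rule [O] changes the weights by $\gamma\eta(x-\eta w)$, where $\gamma>0$ is the learning rate. The extended model of [P] lets the Hebbian part of this change reach the wrong synapses, so that the change becomes $\gamma\eta(Tx-\eta w)$. Averaging over the inputs gives the map

$$f(w)=w+\gamma\,[\,TCw-(w^tCw)\,w\,],$$

where $C=E(xx^t)$ is symmetric and positive semidefinite. A fixed point $w$ is a *hyperbolic attractor* if all eigenvalues of $Df_w$ have modulus less than one.

The main theorem of [P, Section 3] concerns $C$ positive definite and $T$ symmetric with positive entries. It asserts that if the principal eigenvalue $\mu$ of $TC$ is positive and simple, and $\gamma<1/\mu$, then the eigenvector for $\mu$ with $w^tCw=\mu$ is the only hyperbolic attractor. Since $f$ is odd, uniqueness is understood up to sign.

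The word "principal" needs care. If $\mu$ has maximal modulus, the assertion is true, and we prove it for every real $T$. If $\mu$ is merely the largest eigenvalue, it can fail, as section 3 shows. Theorem 2.2 gives a necessary and sufficient condition under either reading, so it covers every case in which the assertion holds.

The proof in [P] computes the Jacobian entry by entry, shows that eigenvectors of $TC$ for distinct eigenvalues are orthogonal for the dot product $v^tCw$, and applies the Jacobian to each of them. It also needs these eigenvectors to span $\mathbb R^n$, which follows from the spectral theorem. The same approach is taken in [RCA] and, in continuous time, in [RA] and [R]. Related convergence questions are studied in [BJ] for generalized Hebbian synapses and in [TO] for Oja's flow with a general square matrix.

The idea that replaces the eigenbasis is classical: a rank-one perturbation along an eigenvector moves only one eigenvalue. This is Brauer's theorem [B, Theorem 27], the principle behind Wielandt deflation; short proofs appear in [MP] and [Pe]. The closest precedent in learning theory is due to Miller and MacKay [MM]. For multiplicatively constrained Hebbian flows with a symmetric matrix, they use the fact that the linearization, written in an eigenbasis, is diagonal apart from one row. Our contribution is to apply the deflation idea to $f$, where it makes the eigenbasis unnecessary, and to obtain the exact condition on $\gamma$.

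Section 2 contains the whole proof and relies on none of these results. Sections 3 and 4 are complements.

## 2 A dynamical analysis without an eigenbasis

Let $C$ be symmetric and positive semidefinite, let $T$ be any real $n\times n$ matrix, and write $\lambda_w=w^tCw$. A vector $w$ is fixed by $f$ exactly when

$$TCw=\lambda_w w.$$

Eigenvalues are always counted with algebraic multiplicity.

**Lemma 2.1.** *Let $w\ne0$ be a fixed point, and let $\lambda_w,\nu_2,\dots,\nu_n$ be the eigenvalues of $TC$. Then the eigenvalues of $Df_w$ are*

$$1-2\gamma\lambda_w\qquad\text{and}\qquad 1-\gamma(\lambda_w-\nu_j),\quad j=2,\dots,n.$$

*Proof.* Put $L=I+\gamma(TC-\lambda_wI)$, so that $Lw=w$ and

$$f(x)=Lx-\gamma\,(x^tCx-\lambda_w)\,x.$$

The factor in parentheses vanishes at $x=w$, so the product rule gives

$$Df_w\,v=Lv-2\gamma\,(w^tCv)\,w.$$

The last term is a multiple of $w$. In any basis whose first vector is $w$, it therefore changes only the first row:

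$$L=\begin{pmatrix}1&*\\0&B\end{pmatrix},\qquad Df_w=\begin{pmatrix}1-2\gamma\lambda_w&*\\0&B\end{pmatrix}.$$

The first matrix shows that $B$ has the eigenvalues $1-\gamma(\lambda_w-\nu_j)$, and the second gives the claim. □

Now suppose that $\mu>0$ is a simple eigenvalue of $TC$ and that no real eigenvalue is larger.

**Step 1: The candidates.** Let $u$ be a real eigenvector for $\mu$. Then $Cu\neq0$, so $u^tCu>0$. Hence the fixed points with $\lambda_w=\mu$ are exactly $\pm w_*$, where $w_*=\sqrt{\mu/(u^tCu)}\;u$.

**Step 2: The other fixed points.** Any other fixed point $w$ has $\lambda_w<\mu$, and $Df_w$ has the eigenvalue $1+\gamma(\mu-\lambda_w)>1$. This follows from the lemma if $w\ne0$, and from $Df_0=I+\gamma TC$ if $w=0$.

**Step 3: Attraction.** By the lemma, $\pm w_*$ are hyperbolic attractors exactly when

$$\gamma\mu<1\quad\text{and}\quad|1-\gamma(\mu-\nu)|<1\ \text{ for every eigenvalue }\nu\ne\mu\text{ of }TC.\tag{1}$$

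If $|\nu|\le\mu$, the first inequality implies the second. Indeed,

$$1-\gamma(\mu-\nu)=(1-\gamma\mu)\cdot1+\gamma\mu\cdot\frac{\nu}{\mu}$$

then lies strictly between two distinct points of the closed unit disk, hence in its interior.

We have proved the following.

**Conclusion (Theorem 2.2).** *Let $C$ be symmetric positive semidefinite, $T$ real and $\gamma>0$. Suppose $\mu>0$ is a simple eigenvalue of $TC$ and no real eigenvalue is larger. Let $\pm w_*$ be the two real eigenvectors for $\mu$ with $w_*^tCw_*=\mu$. Then:*

*(a) The vectors $\pm w_*$ are fixed by $f$, and no other fixed point is a hyperbolic attractor.*

*(b) They are hyperbolic attractors if and only if (1) holds.*

*(c) If $\mu$ has maximal modulus among the eigenvalues of $TC$, they are hyperbolic attractors if and only if $\gamma<1/\mu$.*

The error-free result of [P, Section 2] is the case $T=I$.

## 3 The bound on the learning rate

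We now compare (1) with the bound $\gamma<1/\mu$. Keep the hypotheses of Theorem 2.2 and let $T$ be symmetric, as in [P]. If $v$ is a complex eigenvector of $TC$ with eigenvalue $\nu\neq0$, then $Cv\ne0$ and

$$\nu=\frac{\bar v^{\,t}CTCv}{\bar v^{\,t}Cv}\in\mathbb R.\tag{2}$$

So all eigenvalues are real. If $\nu_{\min}$ is the smallest, condition (1) becomes

$$\gamma\mu<1\qquad\text{and}\qquad\gamma(\mu-\nu_{\min})<2.\tag{3}$$

The second inequality is redundant in two common situations.

- If $T$ is positive semidefinite, then $\nu_{\min}\geq0$ by (2).
- If $TC$ has nonnegative entries, its spectral radius is an eigenvalue (Perron–Frobenius, [HJ, Chapter 8]), so $\mu$ has maximal modulus. This includes the three error models of [P] with the diagonal $C$ used there.

It cannot be dropped in general, even when $T$ has positive entries and unit row sums. Take

$$T=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad C=\frac12\begin{pmatrix}11&-9\\-9&11\end{pmatrix},\qquad\gamma=\frac12.$$

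On the vectors $(1,1)^t$ and $(1,-1)^t$, the eigenvalues of $C$ are $1$ and $10$, and those of $TC$ are $\mu=1$ and $-5$. Although $\gamma<1/\mu$, the eigenvalues of $Df_{w_*}$ are $0$ and $-2$.

**Conclusion.** For symmetric $T$, under the hypotheses of Theorem 2.2, the vectors $\pm w_*$ are hyperbolic attractors precisely in the range (3), which contains all sufficiently small $\gamma>0$. This range is the one stated in [P] exactly when $\nu_{\min}\ge-\mu$.

## 4 The error matrix and the output angle

The example studied in [P, Section 5] also has a short treatment. Let $n\ge2$, $m=n-1$ and $C=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda>1$. For a quality $q\in[0,1]$, let $T$ have diagonal entries $Q=q^n$ and all other entries $\epsilon=(1-Q)/m$. We want $h(q)=\tan\theta$, where $\theta$ is the angle between the line through $w_*$ and the first axis. Clearly $h(1)=0$.

**Lemma 4.1.** *For $0\le q<1$, Theorem 2.2(c) applies to this model, and $h=h(q)$ is the unique positive solution of*

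$$\frac\lambda h-h=\frac1{\sqrt m}+\sqrt m\;\frac{\lambda Q-1}{1-Q}.\tag{4}$$

*Proof.* As in [P] and [RCA], we look for an eigenvector $u=(1,r,\dots,r)^t$ with $r>0$. The last $m$ equations of $TCu=\mu u$ coincide, so the system is equivalent to one of them together with the sum of all $n$ equations:

$$\epsilon(\lambda-r)=(\mu-1)r,\qquad\lambda+mr=\mu(1+mr).$$

Eliminating $\mu$ gives

$$\frac{(\lambda-r)(1+mr)}{r}=\frac{\lambda-1}{\epsilon},$$

which is (4) for $h=\sqrt m\,r$. The left side of (4) decreases from $+\infty$ to $-\infty$ on $h>0$, so there is exactly one positive solution.

By the Perron–Frobenius theorem [HJ, Chapter 8], if an irreducible nonnegative matrix has a positive eigenvector, the corresponding eigenvalue is simple and equals the spectral radius. This applies to $TC$, which is nonnegative with positive off-diagonal entries. So $w_*$ is a multiple of $u$, and $\tan\theta=\sqrt m\,r$. □

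We can read the following facts from (4).

- The right side increases strictly with $q$, has derivative zero at $q=0$, and tends to $+\infty$ as $q\to1$. Hence $h$ decreases strictly to $0$, and $h'(0)=0$.
- At $q=0$ we get $h(0)>(m-1)/\sqrt m$, which tends to infinity with $n$. At $q_0=n^{-1/n}$ we get $h(q_0)=\sqrt m$. So $h$ falls from $\sqrt{n-1}$ to $0$ on the interval $[q_0,1]$, whose length tends to zero.
- Multiplying (4) by $h$ and letting $q\to1$ gives $h/(1-Q)\to\lambda/((\lambda-1)\sqrt m)$. Hence $h'(1)=-n\lambda/((\lambda-1)\sqrt m)$.

These facts are obtained in [P] from the characteristic polynomial. We do not treat the further remarks made there on $h'(q_0)$ and on inflection points.

Equation (4) also locates the transition. Fix $\lambda$ and $Q<1$, and let $n\to\infty$. The right side tends to $-\infty$, $0$ or $+\infty$ according to the sign of $\lambda Q-1$, so

$$\cos\theta\longrightarrow\begin{cases}0&\text{if }Q<1/\lambda,\\(1+\lambda)^{-1/2}&\text{if }Q=1/\lambda,\\1&\text{if }Q>1/\lambda.\end{cases}$$

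The value $Q=1/\lambda$ is the counterpart of Eigen's error threshold [E]. Summing the equations, as we did in the proof, is the usual mean fitness computation of that theory.

## 5 Discussion and conclusions

In the earlier proofs, the dot product defined by $C$, the orthogonality of eigenvectors and the spectral theorem serve to make $Df_w$ diagonal. Lemma 2.1 shows why this work can be omitted. The entries marked $*$ have no influence on the eigenvalues, and the block $B$ need not be diagonalized because it is shared with $L$.

The only feature of the normalization that matters is that it subtracts a multiple of the weight vector. For any real matrix $M$ and differentiable scalar function $\rho$, the same argument applies to $x\mapsto x+\gamma[Mx-\rho(x)x]$. At a nonzero fixed point $w$ it gives the eigenvalues $1-\gamma D\rho_w(w)$ and $1-\gamma(\rho(w)-\nu_j)$, where $\rho(w),\nu_2,\dots,\nu_n$ are the eigenvalues of $M$.

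Like the theorem of [P], our result classifies the hyperbolic attracting fixed points of the averaged map. It makes no assertion about arbitrary initial weights or about the stochastic rule before averaging.
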